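\documentclass[12pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,float}
\usepackage{tikz}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\SCS}{\operatorname{SCS}}
\newcommand{\B}{\mathcal B}
\title{\bfseries Computing Compensated Toll Shares\\ on General Highway Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask whether Segments Compensated Sharing (SCS), as extended to general highway networks by \citet{shan2026}, can be evaluated efficiently. The method averages over the depth-first search trees of the segment adjacency graph, and we find a threshold in the maximum degree of that graph. If every segment meets at most three others, each allocation can be estimated in randomized polynomial time to within any fixed fraction of the revenue passing through the segment, although exact evaluation is \#P-hard. If a segment may meet four others, it is NP-hard to estimate a share of a unit toll within any fixed error below $1/2$, the error guaranteed by an equal split. This holds on planar networks with equal weights, at most three segments at each junction and a single route of two segments. The average tree solution is therefore NP-hard to approximate for the unanimity game of two adjacent players on planar graphs of maximum degree four. On these graphs, counting the depth-first search trees with a given root is \#P-complete and NP-hard to approximate. A ring example shows that the way unused roads are divided into segments can decide which of two segments receives almost all of a toll.
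\end{abstract}

\section{Introduction}

Operators who agree on a toll settlement rule must be able to work out what it awards them. For most rules this is routine, because each payment is a short sum over route records. Compensated sharing is different. On a network with cycles it is defined by a lottery over a family of spanning trees that can be exponentially large. The recipient of a toll is easy to find once a tree has been drawn. We study whether the tree can be drawn, and whether the resulting shares can be obtained in any other way.

\subsection{Related literature and contribution}

\citet{wu2024} formulate toll allocation on a line highway and propose Segments Equal Sharing (SES). \citet{soto2025} introduce SCS on the line and relate it to the average tree solution. \citet{shan2026} carry these methods to general networks and add Weighted Proportional Sharing (WPS). Their SCS rule is a weighted form of the average tree solution of \citet{herings2010}, whose admissible trees are the depth-first search trees \citep{baron2011}. Their characterization of the rule takes the numbers of these trees as inputs. They do not consider the cost of obtaining the numbers or the shares.

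Two hardness results for related values are known. On a complete graph the average tree solution is the Shapley value, which is \#P-hard for weighted majority games \citep{deng1994}. \citet{igarashi2013} prove \#P-hardness for the average covering tree value on directed graphs. Both results concern exact evaluation, and the Shapley value can always be estimated by sampling orders of the players \citep{castro2009}. We show that the average tree solution has no comparable remedy unless $\mathrm{NP}=\mathrm{RP}$. The game in our construction has a single dividend on two players, so the whole difficulty comes from the undirected graph. We know of no earlier hardness of approximation for this solution, and of no earlier hardness result for counting the depth-first search trees of an undirected graph.

The tractable side rests on a known count. \citet{bernardi2007}, for near-cubic maps, and \citet[Proposition~2.2]{sheffield2009}, for regions of the hexagonal lattice, show that the number of suitably rooted depth-first search trees is a power of two. \citet{bhs2018} develop the connection with percolation. We do not claim the count at degree three as new. We derive it from an identity valid on all graphs, which also gives a sampler for the SCS lottery. Our main contribution is to show that tractability ends at degree four.

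\subsection{Approach and organization}

Let $\Delta$ be the largest number of segments that meet any one segment. Table~\ref{tab:summary} summarizes the results.

\begin{table}[H]
\centering
\caption{Worst-case complexity of finding an SCS share of a unit toll.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Networks & Exact share & Share within a fixed error $0<\varepsilon<1/2$\\
\midrule
$\Delta\le2$ & polynomial time & polynomial time\\
$\Delta\le3$ & \#P-hard & randomized polynomial time\\
$\Delta\le4$ & \#P-hard, even if planar & NP-hard, even if planar\\
\bottomrule
\end{tabular}
\end{table}

When $\Delta\le3$, a search that makes uniform local choices produces every tree with its root equally often. One segment with four neighbours can break this equality. We exhibit an eight-segment road layout that has 16 search trees from one end and 14 from the other. Copies of it in series bias the direction in which the search passes along a road. We then show that prescribed directions can force the search to solve a Hamiltonian cycle problem. Amplification by chains of gadgets, and the recovery of a count from successive ratios, follow \citet{jvv1986}.

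Section~\ref{sec:prelim} defines the trees and the rule. Sections~\ref{sec:three} and~\ref{sec:four} treat the two sides of the threshold. Section~\ref{sec:example} gives an example, and Section~\ref{sec:conclusion} discusses consequences and open questions. Appendix~\ref{app:proofs} contains the proofs.

\section{Admissible trees and compensated sharing}\label{sec:prelim}

\subsection{Admissible trees}

All graphs are finite and simple. Let $H$ be connected, with $m$ vertices and cycle rank $\gamma=|E(H)|-m+1$. An admissible tree with root $z$ is built recursively. For each component $K$ of $H-z$, choose one neighbour of $z$ in $K$ as a child of $z$, and continue in $K$ with that child as root. Each admissible tree arises from exactly one collection of choices. A rooted spanning tree is admissible if and only if every edge of $H$ joins a vertex to one of its ancestors. Write $\B_z(H)$ for the set of admissible trees rooted at $z$, and put $n_z(H)=|\B_z(H)|$.

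The \emph{local search} from $z$ is the recursion in which every choice is uniform among the available neighbours. It runs in polynomial time. Its output need not be uniform on $\B_z(H)$.

If a vertex set $A$ is connected in $H$, the first member of $A$ chosen in the recursion is an ancestor of all its other members. We call it the \emph{top} of $A$.

\subsection{The allocation rule}

A highway network is a connected graph $G$ whose edges are segments and whose vertices are junctions. Its communication graph is the line graph $H=L(G)$, so $m$ is the number of segments and $\Delta$ is the maximum degree of $H$. A route $r$ is a simple path with segment set $P_r$ and revenue $t_r\ge0$. Each segment $e$ has a weight $w_e>0$.

The \emph{SCS lottery} draws an admissible tree $B$ of $H$, with any root, with probability proportional to the weight of its root. In route-by-route form, the rule of \citet[Section~6.3]{shan2026} is
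\begin{equation}\label{eq:scs}
\SCS_e=\sum_r t_r\,\Pr\bigl[e\text{ is the top of }P_r\text{ in }B\bigr].
\end{equation}
Let $x^z_e$ be the same expression with $B$ uniform on $\B_z(H)$. This is the allocation conditional on the root $z$. Let $T_e=\sum_{r:e\in P_r}t_r$ be the revenue passing through $e$. With equal weights, \eqref{eq:scs} is the average tree solution of the game $\sum_r t_ru_{P_r}$, where $u_A$ is the unanimity game of $A$.

Formula~\eqref{eq:scs} describes the mileage component. The surcharge component uses the same formula on a second communication graph. Theorem~\ref{thm:sample} and Corollary~\ref{cor:estimate} hold on any connected graph and so apply to both. The hardness results need no surcharges.

Weights and revenues are rational numbers, and routes are listed explicitly. Hardness refers to polynomial-time Turing reductions. If $\Delta\le2$, then $H$ is a path or a cycle, and its at most $2m$ admissible trees can be enumerated.

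\section{Segments with at most three neighbours}\label{sec:three}

\subsection{Sampling the lottery}

Define the excess of $H$ by $\xi=\sum_{v}\max\{\deg_H(v)-3,0\}$. It vanishes exactly when $\Delta\le3$.

\begin{theorem}[Counting and sampling]\label{thm:sample}
On every connected graph $H$, the SCS lottery can be sampled exactly with an expected number of at most $2^{\xi+1}$ local searches. If $\Delta\le3$, the local search from $z$ is uniform on $\B_z(H)$, and
\begin{equation}\label{eq:count}
n_z(H)=
\begin{cases}
\tfrac34\,2^{\gamma}&\text{if $\deg_H(z)=3$ and $H-z$ is connected},\\
2^{\gamma}&\text{otherwise}.
\end{cases}
\end{equation}
\end{theorem}

\begin{corollary}[Estimating the shares]\label{cor:estimate}
Let $\varepsilon,\eta\in(0,1)$. In expected time $2^{\xi}$ times a polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$, one can compute a division $\hat x$ of the total revenue such that, with probability at least $1-\eta$,
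\[
|\hat x_e-\SCS_e|\le\varepsilon T_e\qquad\text{for every segment }e.
\]
If $\Delta\le3$ and the weights are equal, the same holds with $\varepsilon\SCS_e$ in place of $\varepsilon T_e$.
\end{corollary}

Suppose that at most three segments meet at each junction. Then $\Delta\le4$, and $\xi$ is the number of segments that join two three-way junctions. The running time remains polynomial if there are $O(\log m)$ such segments.

The bound $\Delta\le3$ also limits how unequally a short trip can be settled.

\begin{proposition}[A short route on a cycle]\label{prop:third}
Suppose $\Delta\le3$. Let $a$ and $b$ be consecutive segments on a cycle of $G$, each meeting exactly two segments, with $w_a=w_b$. Then each receives between one third and two thirds of the revenue of the route $\{a,b\}$.
\end{proposition}

\subsection{Exact evaluation}

Formula~\eqref{eq:count} makes every probability in the recursive description of SCS explicit when $\Delta\le3$. The shares themselves remain hard to compute exactly.

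\begin{theorem}[Exact shares at degree three]\label{thm:exact}
Computing $\SCS_e$ is \#P-hard on networks with $\Delta\le3$, equal weights and a single route of revenue one.
\end{theorem}

The proof uses a long route, and its networks need not be planar.

\section{Segments with four neighbours}\label{sec:four}

\subsection{Hardness of approximate settlement}

Call a network \emph{basic} if it is planar and at most three segments meet at each junction. The line graph of a basic network is planar and has $\Delta\le4$.

\begin{theorem}[Hardness at degree four]\label{thm:main}
Fix $\delta\in(0,1)$. Consider basic networks $G$ with $m$ segments, equal weights and a single route $\{a,b\}$ of revenue one.
\begin{enumerate}
\item[(i)] It is NP-hard to estimate $\SCS_a$ with absolute error at most $\frac12-2^{-m^{1-\delta}}$. A randomized polynomial-time algorithm that does so with probability at least $2/3$ would imply $\mathrm{NP}=\mathrm{RP}$.
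\item[(ii)] Computing $\SCS_a$ exactly is \#P-hard.
\item[(iii)] For a given segment $z$, computing $n_z(L(G))$ is \#P-complete, and approximating it within a factor $2^{m^{1-\delta}}$ is NP-hard.
\end{enumerate}
\end{theorem}

The constant estimate $1/2$, which is the SES and WPS allocation here, always has error at most $1/2$. Part~(i) shows that any fixed improvement on this guarantee is NP-hard. Part~(iii) concerns the tree counts that enter the axioms of \citet[Section~6.4]{shan2026}.

\begin{corollary}[The average tree solution]\label{cor:at}
On planar communication graphs of maximum degree four, it is NP-hard to approximate the average tree solution of the unanimity game of two adjacent players within any fixed error below $1/2$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples the admissible trees of these graphs within total variation distance $1/3$ of the uniform distribution.
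\end{corollary}

The theorem follows from the two propositions below.

\subsection{Prescribed search directions}

An admissible tree gives every edge of the graph a direction, as in the palm trees of \citet{tarjan1972}. Tree edges point from parent to child, and all other edges point from descendant to ancestor. The root and the directions determine the tree, because the child of a vertex $u$ in a component $K$ is the only vertex of $K$ to which $u$ points. Following this rule also tests, in polynomial time, whether a given orientation comes from a tree.

Let $R$ be a connected planar graph of maximum degree at most three, with $N$ edges and a leaf $s$. A \emph{prescription} $O$ assigns directions to some of the edges. Let $h(O)$ be the number of trees in $\B_s(R)$ that follow all these directions.

\begin{proposition}[Prescribed directions]\label{prop:directions}
Given $R$, $s$ and $O$, deciding whether $h(O)>0$ is NP-complete, and computing $h(O)$ is \#P-complete.
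\end{proposition}

\subsection{Valves}

A \emph{valve} is the network in Figure~\ref{fig:valve}. Its front is $e_1$ and its rear is $e_8$. Its line graph $W$ consists of the triangles $e_1e_2e_4$, $e_3e_6e_8$ and $e_5e_6e_7$ and the edges $e_2e_3$ and $e_4e_5$. Only $e_6$ has four neighbours. Appendix~\ref{app:valves} shows that
\begin{equation}\label{eq:valve}
n_{e_1}(W)=16,\qquad n_{e_8}(W)=14 .
\end{equation}

\begin{figure}[H]
\centering
\begin{tikzpicture}[line width=.85pt,every node/.style={font=\small}]
\draw (-1.8,0) -- node[below] {$e_1$} (0,0) -- node[below] {$e_2$} (1.8,0)
 -- node[below] {$e_3$} (3.6,0) -- node[below] {$e_8$} (5.4,0);
\draw (0,0) -- node[above left,inner sep=2pt] {$e_4$} (1.8,.85)
 -- node[above left,inner sep=2pt] {$e_5$} (3.6,1.7) -- node[above] {$e_7$} (5.4,1.7);
\draw (3.6,0) -- node[right] {$e_6$} (3.6,1.7);
\foreach \x/\y in {-1.8/0,0/0,1.8/0,3.6/0,5.4/0,1.8/.85,3.6/1.7,5.4/1.7}
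 \fill (\x,\y) circle (2pt);
\node[left=4pt] at (-1.8,0) {front};
\node[right=4pt] at (5.4,0) {rear};
\end{tikzpicture}
\caption{A valve. Segment $e_7$ is a dead end.}
\label{fig:valve}
\end{figure}

To describe the effect of many valves, give every edge $e$ of $R$ a reference direction and an integer $k_e\ge0$, and put $S=\sum_ek_e$. For $B\in\B_s(R)$, let $\mu(B)$ be the product of $(7/8)^{k_e}$ over the edges that $B$ directs against the reference. Put $Z=\sum_B\mu(B)$. Fix an edge $e^*$, and let $Z^+$ be the same sum over the trees that follow the reference on $e^*$.

\begin{proposition}[Directional bias]\label{prop:valves}
For an integer $\ell\ge1$, one can construct, in time polynomial in $N+S+\ell$, basic networks $G_0\subset G$ with $O(N+S+\ell)$ segments, a segment $\sigma$ of $G_0$ and a route $\{a,b\}$ with the following properties. If $c$ is the number of vertices of degree three in $R$, then
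\begin{equation}\label{eq:partition}
n_\sigma(L(G_0))=2^c\,16^S Z .
\end{equation}
On $G$, with equal weights, revenue one on $\{a,b\}$ and no other revenue,
\begin{equation}\label{eq:marginal}
|\SCS_a-Z^+/Z|\le2^{-\ell}.
\end{equation}
\end{proposition}

\section{Numerical illustration on a ring road}\label{sec:example}

Let $R$ be a triangle with a pendant vertex $s$. It has two trees rooted at $s$, one for each direction around the triangle. The network $G_0$ is a ring road with an access road ending in $\sigma$. Place $k$ valves on the ring, all favouring the direction in which $a$ is followed by $b$. The only trip uses $a$ and $b$ and pays one unit, so no vehicle enters a valve. By \eqref{eq:valve},
\[
x_a^\sigma=\frac{16^k}{16^k+14^k}.
\]

Now record the segment $e_6$ of every valve as two consecutive segments. The roads and the traffic are unchanged, but $\Delta$ is now three. By \eqref{eq:count}, each valve has 16 trees from either end. Table~\ref{tab:ring} compares the two settlements.

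\begin{table}[H]
\centering
\caption{Share of segment $a$, conditional on the root $\sigma$.}
\label{tab:ring}
\begin{tabular}{lrrrrr}
\toprule
Number of valves & 1 & 5 & 10 & 20 & 40\\
\midrule
$e_6$ recorded as one segment & 0.533 & 0.661 & 0.792 & 0.935 & 0.995\\
$e_6$ recorded as two segments & 0.500 & 0.500 & 0.500 & 0.500 & 0.500\\
\bottomrule
\end{tabular}
\end{table}

The effect survives averaging over roots. On the network $G$ of Proposition~\ref{prop:valves}, $\SCS_a$ is within $2^{-\ell}$ of $16^k/(16^k+14^k)$ and can be arbitrarily close to one. Once every copy of $e_6$ is divided, Proposition~\ref{prop:third} gives $\SCS_a\le2/3$. SES and WPS award $1/2$ in all these cases.

\section{Conclusions and further extensions}\label{sec:conclusion}

Compensated shares can be estimated efficiently when each segment meets at most three others. With four neighbours allowed, any fixed improvement on the error of an equal split is NP-hard, even for one two-segment trip on a planar network.

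\paragraph{Consequences for settlement design.}
If at most three segments meet at each junction, dividing every segment that joins two three-way junctions gives $\Delta\le3$. This changes the player set and can change the allocation substantially. Another option is to draw the root in proportion to its weight and accept the output of the local search. That lottery can be sampled on every network, and it has the same conditional allocations as SCS when $\Delta\le3$.

\paragraph{Scope and open questions.}
The hardness results concern the worst case over constructed networks. We have not determined whether exact evaluation is hard on planar networks with $\Delta\le3$, or for routes of bounded length when $\Delta\le3$. The complexity of SCS on networks of bounded treewidth with junctions of unbounded degree also remains open.

\appendix
\section{Proofs}\label{app:proofs}

We use two elementary facts throughout.

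\paragraph{Bridges.}
Let $uv$ be a bridge, with the root on the side of $u$. An admissible tree consists of the bridge, an admissible tree of the root's side, and an admissible tree of the other side rooted at $v$. The two trees can be chosen independently, since no other edge joins the two sides.

\paragraph{Subdivision.}
Subdividing an edge by a new vertex $y$ gives a bijection of admissible trees with a fixed old root, and it preserves directions. A tree edge $u\to v$ becomes the tree path $u\to y\to v$. For a non-tree edge $u\to v$, the vertex $y$ becomes a leaf below $u$. Conversely, if $u$ is the parent of $y$, then $v$ is either the child of $y$ or an ancestor of $u$, so every tree arises in this way.

\subsection{Proof of Theorem~\ref{thm:sample} and Corollary~\ref{cor:estimate}}

The recursion that produces $B\in\B_z(H)$ makes $m-1$ choices. Let $d_1,\dots,d_{m-1}$ be the numbers of available neighbours. Each edge of $H$ is available exactly once, at its upper end. Hence $\sum_i(d_i-1)=\gamma$. The local search returns $B$ with probability $q(B)=\prod_i1/d_i$, so
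\begin{equation}\label{eq:identity}
q(B)\,\varphi(B)=2^{-\gamma},\qquad\text{where }\ \varphi(B)=\prod_i\frac{d_i}{2^{d_i-1}} .
\end{equation}
A factor of $\varphi$ equals one if $d_i\le2$ and lies in $[2^{-(d_i-2)},1]$ otherwise. At a vertex $v\ne z$, the numbers $d_i$ sum to at most $\deg(v)-1$. At $z$ they sum to $\deg(z)$. Therefore $2^{-\xi-1}\le\varphi(B)\le1$.

Draw $z$ with probability proportional to $w_z$, run the local search, and accept its output $B$ with probability $\varphi(B)$. Repeat the whole trial until a tree is accepted. By \eqref{eq:identity}, a trial returns and accepts $B$ with probability $2^{-\gamma}w_z/\sum_vw_v$. The accepted tree thus follows the SCS lottery, and each trial succeeds with probability at least $2^{-\xi-1}$.

If $\Delta\le3$, a choice among three neighbours can occur only at the root. It occurs exactly when $\deg(z)=3$ and $H-z$ is connected. Thus $\varphi$ is constant on $\B_z(H)$, with value $3/4$ in that case and one otherwise. By \eqref{eq:identity}, $q$ is constant and $n_z(H)=1/q=2^\gamma\varphi$.

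For the corollary, average the allocations of $\lceil\ln(2m/\eta)/(2\varepsilon^2)\rceil$ independent trees. Each tree distributes the total revenue and pays $e$ an amount in $[0,T_e]$. Hoeffding's inequality and a union bound give the first claim. If $\Delta\le3$ and the weights are equal, \eqref{eq:count} shows that $e$ is the root with probability at least $3/(4m)$. It then receives $T_e$. Hence $\SCS_e\ge3T_e/(4m)$, and it suffices to replace $\varepsilon$ by $3\varepsilon/(4m)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:third}}

The roots $a$ and $b$ are equally likely by \eqref{eq:count}, and they give $a$ the shares one and zero. It remains to show that every other root $z$ gives $a$ a share in $[1/3,2/3]$. By Theorem~\ref{thm:sample} we may use the local search from $z$.

Follow the successive components containing the edge $ab$, starting with $H$. Let $K$ be the last one in which this edge lies on a cycle, and let $u$ be the root of $K$. Then $u\notin\{a,b\}$. Indeed, either $u=z$, or $u$ has a parent outside $K$, whereas both neighbours of $a$ and both neighbours of $b$ lie in $K$.

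In the next component, $ab$ is a bridge. A cycle of $K$ through $ab$ must pass through $u$, so $u$ has neighbours on both sides of that bridge. The side on which its child is chosen determines the top of $\{a,b\}$. The choice is uniform among two or three neighbours, so $a$ is the top with conditional probability $1/3$, $1/2$ or $2/3$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact}}

Counting Hamiltonian cycles in cubic graphs is \#P-hard \citep{lot2003}. So is counting those through a given edge, since the counts for the three edges at a vertex sum to twice the total. Let $Q$ be a connected cubic graph with $n$ vertices and an edge $uv$. Let $N_j$ be the number of simple $u$--$v$ paths with $j$ vertices in $Q-uv$. We recover $N_n$.

\paragraph{Construction.}
Delete $uv$ and attach a leaf $s$ to $u$. Subdivide every remaining edge of $Q$ by $n$ vertices, called outlets. Add a path $y_1,\dots,y_M,t$, where $M$ is the number of outlets. Match the outlets to $y_1,\dots,y_M$ by new edges, and join $v$ to $t$. Call this graph $Q'$. Obtain $G$ by dividing every edge of $Q'$ into two segments. Every segment meets exactly one vertex of $Q'$, and $\Delta\le3$. The route runs along the added path from $y_1$ to $t$. Let $A$ be its segment set, $a$ its last segment, and $\sigma$ the segment at $s$.

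\paragraph{The conditional share.}
By Theorem~\ref{thm:sample}, the path from $\sigma$ to the top of $A$ in a uniform tree of $\B_\sigma(L(G))$ is generated by a walk. At each step the walk moves to a uniform neighbour in the component of unvisited segments that contains $A$. It cannot return to a three-way junction that it has left, since it would then be cut off from $A$. It therefore traces a simple path in $Q'$. The top is $a$ exactly when this path reaches $t$ and avoids $y_1,\dots,y_M$.

Fix such a path. When the walk arrives at a three-way junction on it, both other segments there lead away from the junction to $A$ through unvisited segments. One does so along the path. The other leads to some $y_i$, either directly or through an outlet off the path. The walk treats the two segments symmetrically and leaves along each with probability $1/2$.

A path through $j$ vertices of $Q$ has $j+n(j-1)$ three-way junctions. Hence
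\[
2x_a^\sigma=\sum_{j=2}^{n}N_j\,2^{-(n+1)(j-1)} .
\]
Since $N_j\le2^{j-1}<2^{n+1}$, the numbers $N_j$ are the digits of $2x_a^\sigma$ in base $2^{n+1}$.

\paragraph{Removing the conditioning.}
Obtain $G'$ by attaching one more segment $\sigma'$ at $s$. By the bridge rule, the trees with a root other than $\sigma'$ correspond to those of $L(G)$, and the trees rooted at $\sigma'$ correspond to $\B_\sigma(L(G))$. Both correspondences preserve the top of $A$. If $U$ and $U'$ are the total numbers of admissible trees for the two networks, then
\[
U'\,\SCS_a(G')-U\,\SCS_a(G)=n_\sigma(L(G))\,x_a^\sigma .
\]
Formula~\eqref{eq:count} gives $U$, $U'$ and $n_\sigma(L(G))$. Two exact shares therefore determine $N_n$. \hfill$\square$

\subsection{Replacing a vertex by a graph}\label{app:replace}

Fix an admissible tree and a non-root vertex $x$ of degree two or three. A \emph{return edge} of $x$ is an edge that points to $x$ and is not its parent edge. It comes from a descendant, so $x$ must also have a child. There are thus two kinds of \emph{state} of $x$. In state $(i)$, the parent edge is $i$ and there is no return edge. In state $(i,j,k)$, which requires degree three, the parent edge is $i$, edge $j$ leads to a child, and $k$ is a return edge.

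Replace $x$ by a connected graph $X$, attaching the edges of $x$ to distinct vertices of $X$. These vertices are the \emph{ports}, and we name them after their edges. The \emph{local trees} for state $(i)$ are the members of $\B_i(X)$. For state $(i,j,k)$, let $X^{jk}$ be $X$ with an extra vertex $y$ adjacent to $j$ and $k$. The local trees are then the members of $\B_i(X^{jk})$ in which $j$ is the parent of $y$.

\begin{lemma}[Replacement]\label{lem:replace}
Let $H'$ arise from $H$ by such a replacement of a vertex $x\ne z$. The trees in $\B_z(H')$ are in bijection with the pairs formed by a tree $B\in\B_z(H)$ and a local tree for the state of $x$ in $B$. The edges of $H$ keep their directions, and the vertices other than $x$ keep their parent edges. The directions inside $X$, and the parents of the vertices of $X$ that are not ports, are those of the local tree.
\end{lemma}

\begin{proof}
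Run the recursion on both graphs. Until $x$ or a vertex of $X$ is chosen, contracting $X$ matches the components and the available choices. Suppose $x$ is chosen through edge $i$ as the root of a component $K$. Then port $i$ is the root of the corresponding component $K'$. Apart from edge $i$, all edges leaving $K$ or $K'$ point to ancestors. It remains to compare the trees of $K$ and $K'$.

If every component of $K-x$ is joined to $x$ by one edge, the state is $(i)$. These edges are bridges of both $K$ and $K'$. A tree of $K'$ therefore amounts to a tree of $K$ and a member of $\B_i(X)$.

Otherwise $K-x$ is a single component $C$, in which the edges $j$ and $k$ end at distinct vertices $u_j$ and $u_k$. Contracting $C$ turns $K'$ into $X^{jk}$. The recursions on these two graphs correspond until a vertex of $C$ is chosen. Suppose it is $u_j$, so that $y$ becomes a child of $j$. The case of $u_k$ is symmetric.

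The current component is then $C\cup Y$ for some $Y\subset V(X)$. If $Y$ is nonempty, it is connected, contains port $k$, and is joined to $C$ by the bridge $u_kk$. The remaining choices in this component are a tree of $C$ rooted at $u_j$ and, if $Y$ is nonempty, a tree of $Y$ rooted at $k$. The first amounts to a tree of $K$ in which $x$ has state $(i,j,k)$. The second completes the local tree. In both graphs, edge $k$ points away from $u_k$.
\end{proof}

A replacement preserves the states of all other vertices. We may therefore replace several vertices in turn and multiply their numbers of local trees.

\paragraph{Triangles and guards.}
Let $X$ be a triangle on its three ports. In state $(i)$ the local trees are the two paths from $i$ through the triangle. In state $(i,j,k)$ they are the paths $i,k,j,y$ and $i,j,y,k$. Thus a triangle has exactly two local trees in every state.

The path $i,j,y,k$ directs both triangle edges at $k$ away from $k$. All the other local trees orient the triangle cyclically. A \emph{guard} is a triangle in which the two edges at one specified port are prescribed to point away from it. A guard has one local tree following its prescription if the specified port carries the return edge, and none otherwise. Guards therefore impose return edges without changing multiplicities.

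\subsection{Proof of Proposition~\ref{prop:directions}}

Membership in NP and \#P is clear. For hardness, consider orientations of simple planar graphs of maximum degree at most three. Deciding whether such a digraph has a directed Hamiltonian cycle is NP-complete, and counting these cycles is \#P-complete \citep[Corollary~4.8]{mit2024}. The decision result goes back to \citet{plesnik1979}. Given such a digraph $D$, embedded in the plane, we construct an instance in which $h(O)$ is its number of Hamiltonian cycles.

\paragraph{Step 1: simplifying the digraph.}
This step follows \citet[Lemmas~2.5 and~2.7]{mit2024}. If at any stage the underlying graph is not 2-connected, or some vertex has no incoming or no outgoing arc, there is no Hamiltonian cycle. We then output a single edge prescribed to point to the root. Otherwise every vertex of degree three is a \emph{fork}, with two outgoing arcs, or a \emph{merge}, with two incoming arcs.

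Let $v$ be a fork with arcs $vx$ and $vy$, and let $F$ be the face at the corner between them. If $x$ is not a merge, every Hamiltonian cycle uses $vx$, and we delete $vy$. Suppose $x$ is a merge and the boundary of $F$ continues at $x$ along its outgoing arc. Every Hamiltonian cycle uses that arc, which runs around $F$ in the direction opposite to $vy$. A directed cycle has $F$ on one fixed side, so it cannot use both arcs. We again delete $vy$.

Repeat these deletions, with either order of $x$ and $y$, as long as possible. They preserve the Hamiltonian cycles. At the end, both arcs leaving any fork lead to merges, and the face between them also occupies the corner between the incoming arcs of each of these merges.

Choose an arc $uv$ whose tail has outdegree one, and replace it by arcs $ut$ and $sv$ with new leaves $s$ and $t$. The Hamiltonian cycles now correspond to the directed Hamiltonian paths from $s$ to $t$.

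\paragraph{Step 2: forcing a path by restricting parents.}
Replace each merge by a five-cycle $p,p',q',q,f$. Its incoming arcs end at $p$ and $q$, and its outgoing arc starts at $f$. The vertices $p'$ and $q'$ lie on the face between the incoming arcs, and the roles of $p$ and $q$ are symmetric.

If the arcs of a fork $v$ end at $p_1$ and $p_2$, add the edge $p_1'p_2'$. By Step~1, the path $p_1',p_1,v,p_2,p_2'$ runs along a face, and we draw the new edge beside it. These paths are vertex-disjoint for different forks. The resulting undirected graph $R_0$ is therefore planar, with maximum degree at most three.

We permit only the following parent relations. The tail of an arc may be the parent of its head. Consecutive vertices of a path $p,p',q',q$ may be parent and child in either order. Both $p$ and $q$ may be the parent of $f$. Every vertex other than $s$ has one or two permitted parents.

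We claim that no vertex has two children in a tree of $\B_s(R_0)$ with permitted parents. Suppose some vertex does, and let $P$ be the tree path from $s$ to it. By admissibility, the two children lie in different components of $R_0-P$. There are three cases, up to the symmetry between $p$ and $q$.
\begin{itemize}
\item The vertex is some $p'$. Its children would be $p$ and $q'$, leaving it no permitted parent.
\item The vertex is a fork, with children $p_1$ and $p_2$. If $p_1'$ were on $P$, its parent and its child on $P$ would be its two neighbours in the five-cycle. One of them is $p_1$, which is not on $P$. The same applies to $p_2'$. Hence the path $p_1,p_1',p_2',p_2$ avoids $P$.
\item The vertex is some $p$, with children $p'$ and $f$. If $q'$ were on $P$, then $p'$ would be too. If $q$ were on $P$, its child on $P$ would be $q'$ or $f$. Hence the path $p',q',q,f$ avoids $P$.
\end{itemize}
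Each case is a contradiction, which proves the claim.

Such a tree is therefore a Hamiltonian path, and it ends at the leaf $t$. In each five-cycle it contains $p,p',q',q$ consecutively, say in this order. The parent of $p$ must then be the tail of its incoming arc, and the child of $q$ must be $f$. Contracting the five-cycles gives a directed Hamiltonian path from $s$ to $t$. Conversely, each such path lifts in exactly one way to a Hamiltonian path of $R_0$ with permitted parents, and a Hamiltonian path is an admissible tree. We have obtained a bijection.

\paragraph{Step 3: restricting parents by directions.}
Attach a leaf to every vertex of degree two in $R_0$. By the bridge rule this does not change the count. Now replace each vertex of degree three by the cycle
\[
i,\ g_1,\ g_2,\ j,\ d_2,\ k,\ d_1
\]
with the chords $g_1d_1$ and $g_2d_2$ and the ports $i,j,k$. Port $i$ takes the edge to a permitted parent, and port $k$ takes the edge to a neighbour that is not a permitted parent. This graph is planar with its ports on the outer face. Require $d_1g_1$ to be a return edge of $g_1$, and $d_2g_2$ to be a return edge of $g_2$. We count the local trees that meet these requirements.

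The other two edges at $g_1$ must lead to its parent and its child, and likewise at $g_2$. Hence $i,g_1,g_2,j$ is a descending tree path in one of its two directions. If the root is $k$, its only child is $d_1$ or $d_2$. That child is an ancestor of both $g_1$ and $g_2$, contrary to the requirements.

If the root is $i$, the tree starts with $i,g_1,g_2,j$. In states $(i)$ and $(i,k,j)$ it must continue with $d_2,k$. In state $(i,j,k)$ it must continue with $y,k$. In each case the remaining vertices are children of $k$, and both requirements hold. So each state with parent edge $i$ has exactly one such local tree. By symmetry the same holds for parent edge $j$. If the neighbour at $j$ is not a permitted parent, we also prescribe $g_1\to g_2$, which removes exactly the states with parent edge $j$.

Finally, impose the two return edges by replacing $g_1$ and $g_2$ with guards. Let $R$ be the resulting graph and $O$ the set of all prescribed directions. The graph is planar, has maximum degree three and has size linear in that of $D$. By Lemma~\ref{lem:replace}, $h(O)$ is the number of trees of $R_0$ with permitted parents. By Steps~1 and~2, this is the number of Hamiltonian cycles of $D$. \hfill$\square$

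\subsection{Proof of Proposition~\ref{prop:valves}}\label{app:valves}

\paragraph{The valve counts.}
The graph $W$ has cycle rank four. With root $e_1$, a choice among three neighbours could occur only at $e_6$, and only if just one of its neighbours has been chosen before it. That neighbour is $e_3$ or $e_5$. Removing $e_6$ then isolates $e_8$ or $e_7$, respectively, so no such choice occurs. Thus $\varphi=1$ in \eqref{eq:identity}, and $n_{e_1}(W)=16$.

With root $e_8$, the next vertex is $e_3$ or $e_6$. The graph $W-e_8$ has maximum degree three and cycle rank three. In it, $e_3$ has degree two, while $e_6$ has degree three and is not a cut vertex. Formula~\eqref{eq:count} gives $n_{e_8}(W)=8+6=14$. This proves \eqref{eq:valve}.

\paragraph{The network $G_0$.}
Divide every edge of $R$ into two segments, and let $\sigma$ be the segment at $s$. The line graph of this network is $R$ with each vertex of degree three replaced by a triangle and each vertex of degree two replaced by an edge. In every state a triangle has two local trees and an edge has one. By Lemma~\ref{lem:replace}, each $B\in\B_s(R)$ corresponds to $2^c$ trees rooted at $\sigma$.

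Between the two halves of each edge $e$, insert $k_e$ valves in series, with the reference direction running from front to rear. In $e^*$, also insert two consecutive ordinary segments $a$ and $b$, with $a$ first in the reference direction. The result $G_0$ is a basic network. In the line graph, these insertions subdivide edges and replace vertices of degree two by copies of $W$. By Lemma~\ref{lem:replace} and \eqref{eq:valve}, each valve contributes the factor 16 if $B$ follows the reference on its edge, and 14 otherwise. So $B$ corresponds to $2^c16^S\mu(B)$ trees, which proves \eqref{eq:partition}.

The vertices $a$ and $b$ have degree two in $L(G_0)$ and differ from the root. Neither has a return edge, so $ab$ is a tree edge, directed as $e^*$ is in $B$. Hence $x_a^\sigma=Z^+/Z$ on $G_0$.

\paragraph{The network $G$.}
Let $m_0$ be the number of segments of $G_0$, and put $M=6(2m_0+1+\ell)$. Attach at $s$ the rear end of a chain of $M$ valves, all facing the same way. In $L(G)$ this chain is joined to $\sigma$ by a bridge. Conditional on any root in the chain, the tree restricted to $L(G_0)$ is uniform on $\B_\sigma(L(G_0))$, so $a$ receives $Z^+/Z$.

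It remains to bound the probability that the root lies in $G_0$. At least $16^M$ trees are rooted at the front of the chain. The graph $L(G_0)$ has cycle rank at most $m_0+1$, so by \eqref{eq:identity} it has at most $2^{m_0+1}$ trees with any given root. Each extends in $14^M$ ways to the chain. Since $(7/8)^6<1/2$, the probability is at most
\[
m_0\,2^{m_0+1}(7/8)^M\le2^{-\ell}.
\]
This proves \eqref{eq:marginal}. Finally, $m_0=O(N+S)$, and $G$ has $m_0+8M$ segments. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:at}}

Let $(R,s,O)$ be an instance of Proposition~\ref{prop:directions}, and use the prescribed directions as reference directions. There are at most $2^N$ trees in $\B_s(R)$. For $\ell\ge\max\{N,2\}$, put
\[
\kappa=6(N+\ell),\qquad \lambda=(7/8)^\kappa\le2^{-N-\ell}.
\]
We always take $k_e\le2\kappa$, so the networks have $m\le CN\ell$ segments for an absolute constant $C\ge1$. In parts (i) and (iii), choose $\ell$, polynomially bounded in $N$, with $\ell^\delta\ge4CN$. Then
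\begin{equation}\label{eq:size}
m^{1-\delta}\le CN\ell^{1-\delta}\le\ell/4 .
\end{equation}

\paragraph{Part (i).}
Choose an edge $e^*$ without a prescribed direction, and give it either reference direction. Set $k_e=2\kappa$ on the prescribed edges, $k_{e^*}=\kappa$, and $k_e=0$ elsewhere. Suppose $h(O)>0$.

If some tree follows both $O$ and the reference on $e^*$, then $Z^+\ge1$ and $Z-Z^+\le2^N\lambda\le2^{-\ell}$. By \eqref{eq:marginal}, $\SCS_a\ge1-2^{1-\ell}$. If no tree does, then $Z\ge\lambda$ and $Z^+\le2^N\lambda^2$, so $\SCS_a\le2^{1-\ell}$. By \eqref{eq:size}, $2^{1-\ell}<2^{-m^{1-\delta}}$. An estimate with the stated error is therefore above $1/2$ in the first case and below $1/2$ in the second.

Add the reference direction of $e^*$ to $O$ if the estimate exceeds $1/2$, and add the opposite direction otherwise. This preserves the property $h(O)>0$. After at most $N$ rounds every edge has a direction, and we test whether the orientation comes from a tree rooted at $s$. The test succeeds if the original instance had $h(O)>0$. Otherwise it fails, whatever the estimates were. This proves NP-hardness.

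With a randomized estimator, take the median of $O(\log(N+1))$ runs in each round, so that all rounds are correct with probability at least $2/3$. The final test never accepts a negative instance. Hence $\mathrm{NP}=\mathrm{RP}$.

\paragraph{Part (ii).}
Run the procedure of part (i) with exact shares. It either shows that $h(O)=0$ or produces prescriptions $O=O_0\subset O_1\subset\dots\subset O_p$, each adding one edge, with $h(O_p)=1$.

For each $i<p$, apply Proposition~\ref{prop:valves} with $\ell=2N+3$, with $k_e=\kappa$ on the edges of $O_i$ and $k_e=0$ elsewhere. Let $e^*$ be the edge added in $O_{i+1}$, with its direction there as reference. The trees that violate $O_i$ have total weight at most $2^{-\ell}$, and $h(O_i)\ge1$. Hence
\[
\left|\SCS_a-\frac{h(O_{i+1})}{h(O_i)}\right|\le2^{1-\ell}=2^{-2N-2}.
\]
Distinct fractions with denominators at most $2^N$ differ by at least $2^{-2N}$. The ratio is therefore determined, and continued fractions recover it in polynomial time. The product of these ratios is $1/h(O)$.

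\paragraph{Part (iii).}
Admissibility can be checked in polynomial time, so the counting problem is in \#P. Set $k_e=\kappa$ on the prescribed edges and $k_e=0$ elsewhere. Then $h(O)\le Z\le h(O)+2^{-\ell}$. By \eqref{eq:partition}, the number $n_\sigma(L(G_0))$ determines $h(O)=\lfloor Z\rfloor$. By \eqref{eq:size}, an approximation within the factor $2^{m^{1-\delta}}\le2^{\ell/4}$ separates $Z\ge1$ from $Z\le2^{-\ell}$, and so decides whether $h(O)>0$.

\paragraph{The corollary.}
In part (i), SCS is the average tree solution of $u_{\{a,b\}}$ on the planar graph $L(G)$, which has maximum degree at most four. For large $\ell$, any fixed error below $1/2$ separates the two cases in that proof. A sampler within total variation distance $1/3$ would give, from a constant number of samples, an estimate with error at most $2/5$ with probability at least $2/3$. \hfill$\square$

\end{document}
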